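\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wA}{\widetilde A}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Totally Nonnegative Mixture Models with Possible Shape Constraints: Maximum Likelihood in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study maximum likelihood estimation of the proportions of a mixture with $N$ observations and $M$ known components, when the likelihood matrix is totally nonnegative (all minors are nonnegative) and each observation has positive density under some component. Examples are Bernstein polynomials, Gaussian location mixtures, all one-parameter exponential families and B-splines. We show that the average log-likelihood can be maximized to within $\eps$ using an expected $(N+M)\polylog(NM/\eps)$ real arithmetic operations and density evaluations. The same bound holds if the weights must be monotone, convex, concave, or unimodal with a given mode. Up to logarithmic factors, this is the cost of reading the data and writing the answer. The $NM$ entries of the likelihood matrix are never formed.

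The main ingredient is a structure theorem. Every totally nonnegative matrix with entries in $[0,1]$ and no zero row is entrywise within $\eta$ of a hierarchical matrix whose off-diagonal blocks have rank $O(\log(2/\eta))$, and this approximation can be found from a nearly linear number of entries. No smoothness is required. We also show that nonnegativity of the minors up to any fixed order is not enough: a constant fraction of the entries may then have to be read to maximize the likelihood to inverse polynomial accuracy.
\end{abstract}

\section{Introduction}
This paper concerns the cost of fitting a one-dimensional mixture density $g(x)=\sum_{i=1}^M w_i\psi_i(x)$. The components $\psi_i$ are given, and the proportions $w_i$ are to be learned from a sample $X_1,\dots,X_N$.

\subsection{Learning mixture proportions under shape constraints}
Write $B_{ij}=\psi_i(X_j)$. The maximum likelihood estimator (MLE) solves
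\begin{equation}\label{problem}
\min_w\ f(w):=-\frac1N\sum_{j=1}^N\log\Big(\sum_{i=1}^M w_iB_{ij}\Big)
\quad\text{s.t.}\quad w\in\cC,
\end{equation}
where $\cC$ is a polytope contained in the probability simplex $\Delta_M$. For $\cC=\Delta_M$ this is the grid version of the Kiefer--Wolfowitz estimator \cite{KW}, a basic tool of empirical Bayes inference \cite{KM,Kim}. Wang, Ibrahim and Mazumder \cite{WIM} take the $\psi_i$ to be Bernstein polynomials and let $\cC$ impose a shape on the sequence $w$. This gives smooth density estimates that are monotone, convex, concave or unimodal. They propose a cubic regularized Newton method for \eqref{problem}, whose error after $t$ steps is $O(1/t^2)$ with a constant that depends on the data.

In these models an instance is described by $O(N+M)$ numbers. The matrix $B$, however, has $NM$ entries, and direct evaluation of one gradient or one Hessian takes order $NM$ or $NM^2$ operations. At the sizes targeted in \cite{WIM}, namely $N\approx10^6$ and $M\approx10^3$, the matrix is a thousand times larger than the data. We ask whether all of \eqref{problem} can be solved, to high accuracy and for every sample, in time close to $N+M$.

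\subsection{Totally nonnegative bases}\label{sec:examples}
A matrix is \emph{totally nonnegative} (TN) if all its minors are nonnegative. After sorting the components and the observations, $B$ is TN for every sample in each of the following cases \cite{Karlin}.
\begin{itemize}[itemsep=2pt]
\item The components belong to a one-parameter exponential family, $\psi_i(x)=h(x)e^{\vartheta_iT(x)-\kappa(\vartheta_i)}$. Here we sort by $\vartheta_i$ and by $T(X_j)$. This includes Gaussian location mixtures on an arbitrary grid, centered Gaussian scale mixtures and Poisson mixtures.
\item The components are the Bernstein densities, proportional to $x^{i-1}(1-x)^{M-i}$ on $[0,1]$.
\item The components are translates of the logistic or the Laplace density, or uniform densities on intervals $[0,\vartheta_i]$, or the normalized B-splines of any order on any knot sequence.
\end{itemize}
Total nonnegativity is the classical reason why bases such as Bernstein's preserve shape \cite{CP}. We show that the same property, with no further information about the components, makes the MLE fast to compute.

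\subsection{Contributions}
Our results count exact real arithmetic operations and evaluations of entries of $B$. Accuracy is measured in objective value.

\smallskip\noindent\textbf{Nearly linear time.}
If $B$ is TN and has no zero column, we solve \eqref{problem} to accuracy $\eps$ with an expected $(N+M)\polylog(NM/\eps)$ operations. This holds on the simplex and on each of the convex constraint sets of \cite{WIM} (Theorem~\ref{thm:main} and Corollary~\ref{cor:shapes}). The bound does not involve the range or spacing of the data, a condition number, or any statistical assumption.

\smallskip\noindent\textbf{The structure of TN matrices.}
Every TN matrix in $[0,1]^{N\times M}$ with no zero row is entrywise within $\eta$ of a hierarchical matrix with off-diagonal ranks $O(\log(2/\eta))$. A deterministic algorithm finds this matrix with $(N+M)\polylog(NM/\eta)$ operations (Theorem~\ref{thm:structure}). Thus every bounded TN kernel has an analogue of the fast Gauss transform. The rank bound comes from the inequality
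\[
2^{k^2}\det A_{12}\,\det A_{21}\le \per A
\]
for a TN matrix $A$ partitioned into four $k\times k$ blocks, where $\per$ is the permanent (Theorem~\ref{thm:per}).

\smallskip\noindent\textbf{Minors of high order are needed.}
The algorithm uses only the signs of minors of order $O(\log(NM/\eps))$. No fixed order suffices, and in particular a monotone likelihood ratio does not. Under such a hypothesis $\Omega(NM)$ evaluations can be necessary for $N=M$ and inverse polynomial $\eps$ (Proposition~\ref{prop:lower}).

\smallskip
The contribution is theoretical. We have not optimized the powers of the logarithms and we report no experiments. An unknown mode costs an extra factor $M$. Multivariate and heteroscedastic models are not TN in general and are not covered.

\subsection{Related Work}
The EM algorithm for \eqref{problem} on the simplex has error at most $(\log M)/t$ after $t$ steps; see \cite{CL} and its references. Faster practical solvers use interior point methods \cite{KM}, sequential quadratic programming \cite{Kim}, cubic regularization \cite{WIM} or an augmented Lagrangian \cite{ZCST}. Kim et al.\ \cite{Kim} replace $B$ by a matrix of low rank. A global approximation of this kind cannot work for all TN matrices, since the identity is one. General solvers for empirical risk minimization reach high accuracy in about matrix multiplication time \cite{LSZ}, or in time $NM+M^6\sqrt N$ up to logarithmic factors \cite{LPTWY}. They read the whole matrix.

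Closest to us on the statistical side, Zhang \cite{Zhang} speeds up likelihood computations in exponential family mixtures by compressing the data. Certified algorithms for the Gaussian Kiefer--Wolfowitz estimator, with data-dependent running times, are given in \cite{PS,GM}. Density estimators that run in nearly linear time are also known \cite{ADLS,ComptonLi}, but they do not maximize the mixture likelihood. We know of no earlier worst-case bound for \eqref{problem} that is nearly linear in $N+M$ and polylogarithmic in $1/\eps$, even for Gaussian or Bernstein components.

Fast transforms for particular kernels \cite{Rokhlin,GS} rely on analytic expansions, which could replace our compression step for those kernels. Hierarchical matrices are due to Hackbusch \cite{Hackbusch}. Their rank bounds usually come from smoothness, and other rank bounds come from displacement structure \cite{BT}. Our compression routine is a form of adaptive cross approximation \cite{Bebendorf}. The link between cross approximation and large minors is from \cite{GT}, and cross approximation of totally positive kernels was studied in \cite{MP}. The proof of Theorem~\ref{thm:per} groups and recolors paths in a planar network, a technique used for immanants and products of minors in \cite{Stembridge,Skandera,RS}. To our knowledge, the factor $2^{k^2}$, the resulting rank bound and our stopping test are new.

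The optimization step combines three known tools: sparse embeddings of hierarchical matrices \cite{CDGLP}, the folding construction of Ben-Tal and Nemirovski \cite{BN}, and the linear programming algorithm of Dong, Lee and Ye \cite{DLY}.

\smallskip\noindent\textbf{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:method} states the algorithm and its guarantees. Sections~\ref{sec:compress} and~\ref{sec:lp} treat its two main steps, and Section~\ref{sec:kw} applies it to the Kiefer--Wolfowitz estimator. All proofs are in the appendices.

\section{Notation and Preliminaries}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$, and $1_n$ is the all-ones vector. Inequalities between vectors are coordinatewise. The submatrix of $A$ with rows $J$ and columns $I$, each in increasing order, is $A[J,I]$. A colon stands for all rows or all columns, and the empty determinant is $1$. The largest absolute value of an entry of $A$ is $\|A\|_{\max}$. Let $f^*$ be the optimal value of \eqref{problem}. A point $w\in\cC$ is \emph{$\eps$-optimal} if $f(w)\le f^*+\eps$. The notation $\polylog(x)$ means $O(\log^c(2x))$ for an absolute constant $c$. An \emph{operation} is an exact real arithmetic operation, a comparison, or the evaluation of one entry of the input matrix.

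\subsection{Preliminaries on totally nonnegative matrices}
Total nonnegativity is preserved by transposition, by taking submatrices, and by positive scaling of rows and columns. We use two classical results of Whitney and Loewner; see \cite{FZ,Pinkus}.
\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item Every square TN matrix is a limit of nonsingular TN matrices.
\item Every nonsingular TN matrix is a product of positive diagonal matrices and of matrices that differ from the identity in a single positive entry adjacent to the diagonal.
\end{enumerate}
If $A[J,I]$ is square and nonsingular, define the \emph{coefficients} and the \emph{residual} of the pair $(J,I)$ by
\begin{equation}\label{eq:cross}
U:=A[:,I]\,A[J,I]^{-1},\qquad S:=A-U\,A[J,:].
\end{equation}
The columns of $U$ are indexed by $J$, and $U[J,:]$ is the identity. The residual vanishes on the rows $J$ and on the columns $I$. For $j\notin J$ and $i\notin I$, Schur's formula gives
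\begin{equation}\label{eq:schur}
\det A[J\cup\{j\},I\cup\{i\}]=(-1)^{\alpha+\beta}\,S_{ji}\,\det A[J,I],
\end{equation}
where $\alpha=\#\{q\in J:q>j\}$ and $\beta=\#\{c\in I:c>i\}$.

\section{A nearly linear time method for Problem~\eqref{problem}}\label{sec:method}
We make one assumption on the data and one on the constraints.

\begin{assumption}\label{ass:data}
The matrix $B\in\R^{M\times N}$ is TN and has no zero column.
\end{assumption}

If $B$ had a zero column, $f$ would be infinite everywhere. For the second assumption, the \emph{window} of a vector is the smallest interval of indices containing its support.

\begin{assumption}\label{ass:C}
$\cC=\{w\in\Delta_M:Gw\ge0\}$, where $G$ is given by its nonzero entries, which lie in $[-1,1]$. For some $b\ge1$, each index $i\in[M]$ lies in the windows of at most $b$ rows of $G$. We are given $\mu>0$ and $w^0\in\cC$ such that all coordinates of $w^0$ and of $Gw^0$ are at least $\mu$.
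\end{assumption}

Algorithm~\ref{alg:main} first compresses the likelihood matrix. It then solves one linear program, whose constraints are arranged along a tree.

\begin{algorithm}[h]
\caption{Compress and solve}\label{alg:main}
\textbf{Input:} access to the entries of $B$; the data $G,w^0,\mu$; an accuracy $\eps\in(0,1)$.
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item Set $\theta=\eps/10$, $\sigma=\theta\mu$ and $\eta=\theta\sigma/5$.
\item Find the row maxima of $B^\T$ (Lemma~\ref{lem:rowmax}). Define $A_{ji}=B_{ij}/\max_cB_{cj}$, to be evaluated on demand.
\item Compute a hierarchical matrix $\wA$ with $\|\wA-A\|_{\max}\le\eta$ (Theorem~\ref{thm:structure}).
\item Compute an approximate solution $w$ of the linear program \eqref{eq:LP} (Proposition~\ref{prop:LP}).
\item Return $\hat w=(1-\theta)\,w/(1_M^\T w)+\theta w^0$.
\end{enumerate}
\end{algorithm}

\subsection{Computational guarantees}

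\begin{theorem}[Nearly linear time]\label{thm:main}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:C} hold, and let $\eps\in(0,1)$. Then Algorithm~\ref{alg:main} returns an $\eps$-optimal solution of \eqref{problem}. Its expected number of operations is at most
\[
(N+M)\,\poly(b,L),\qquad L:=\log\frac{2NM}{\eps\mu},
\]
where $\poly$ is a universal polynomial.
\end{theorem}

\begin{corollary}[Shape constraints]\label{cor:shapes}
Suppose Assumption~\ref{ass:data} holds. Let $\cC$ be $\Delta_M$, or the set of $w\in\Delta_M$ with one of the following shapes: increasing; decreasing; convex; concave; convex or concave, and also monotone in a given direction; unimodal with a given mode. Then an $\eps$-optimal solution can be found with an expected $(N+M)\polylog(NM/\eps)$ operations. For unimodal weights with unknown mode, the bound is $M$ times larger.
\end{corollary}

In the setting of Corollary~\ref{cor:shapes}, the proofs use only minors of order $O(\log(2NM/\eps))$. The next result shows that this order cannot be replaced by a constant.

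\begin{proposition}[Bounded order is not enough]\label{prop:lower}
Fix $s\ge2$ and let $n$ be sufficiently large. Take $N=M=n$, $\cC=\Delta_n$ and $\eps=n^{-s^2-3}$. Suppose a randomized algorithm returns an $\eps$-optimal solution with probability at least $1/2$ for every positive matrix $B$ whose minors of order at most $s$ are nonnegative. Then it evaluates more than $n^2/10$ entries in the worst case.
\end{proposition}

\section{Compressing a totally nonnegative matrix}\label{sec:compress}
Let $\mathcal T$ be the binary tree obtained by halving the column set $[M]$, as evenly as possible, until single columns remain. Each node $t$ corresponds to an interval $K_t$ of columns. The depth of $\mathcal T$ is $\lceil\log_2M\rceil$.

A \emph{row assignment} gives each node a possibly empty interval $R_t$ of rows. The root receives $[N]$. Each internal node passes an initial segment of its rows to its left child, and the remaining rows to its right child. Write $t'$ for the sibling of $t$. The entries of an $N\times M$ matrix are then partitioned into the \emph{off-diagonal blocks} $R_{t'}\times K_t$, one for each non-root node $t$, and the \emph{leaf blocks} $R_t\times K_t$, one for each leaf $t$. A matrix is \emph{$k$-hierarchical} if, for some row assignment, all its off-diagonal blocks have rank at most $k$.

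For $\eta\in(0,1)$, put
\begin{equation}\label{eq:k}
k:=\max\{24,\lceil4\log_2(3/\eta)\rceil\},\qquad \Lambda:=k!\,(3/\eta)^k .
\end{equation}

\begin{theorem}[Structure of TN matrices]\label{thm:structure}
Let $A\in[0,1]^{N\times M}$ be TN with no zero row. There is a $k$-hierarchical matrix $\wA$ with $\|\wA-A\|_{\max}\le\eta$, and a deterministic algorithm finds it with $O((N+M)k^5\log^3(N+M))$ operations.

The leaf blocks of $\wA$ equal those of $A$. Each off-diagonal block is returned as a product $\wA[R_{t'},K_t]=U_tV_t$, where $V_t$ has at most $k$ rows, $\|V_t\|_{\max}\le1$ and $\|U_t\|_{\max}\le\Lambda$.
\end{theorem}

The rank $k$ does not depend on $N$ or $M$. Multiplying a vector by $\wA$ or by $\wA^\T$ takes $O((N+M)k\log(2M))$ operations, so the theorem can also be used inside EM or Frank--Wolfe iterations. Its proof has two ingredients, which we now state.

\subsection{Opposite corners cannot both have large minors}

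\begin{theorem}\label{thm:per}
Let $A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}$ be TN, with blocks of size $k\times k$ for any $k\ge1$. Then
\[
2^{k^2}\det A_{12}\,\det A_{21}\le\per A .
\]
\end{theorem}

For $k=1$ this says that $\det A\ge0$. If the entries lie in $[0,1]$ then $\per A\le(2k)!$, which for large $k$ is far smaller than $2^{k^2}$. So wherever we cut the rows and columns of a TN matrix with such entries, one of the two off-diagonal corners has only tiny minors of order $k$. By moving the row cut we will make both corners nearly of low rank.

\subsection{Finding a low-rank approximation from few entries}
For a general matrix, an approximation cannot be verified without reading every entry. For a TN matrix, each row of the residual is controlled by the rows that lie farther from a chosen row $q\in J$.

\begin{lemma}\label{lem:between}
Let $A$ be TN, let $\det A[J,I]>0$, and let $U,S$ be as in \eqref{eq:cross}. Suppose $q\in J$, $\,p,j\notin J$, and $j$ lies strictly between $p$ and $q$. Then, for every column $i$,
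\[
|U_{pq}|\,|S_{ji}|\le|U_{jq}|\,|S_{pi}| .
\]
\end{lemma}

Algorithm~\ref{alg:cross} uses this lemma to select a few test rows.

\begin{algorithm}[h]
\caption{Cross approximation of a TN block}\label{alg:cross}
\textbf{Input:} a TN matrix $A$ with entries in $[0,1]$; for each row $j$, a column $c(j)$ at which that row is largest; the numbers $\eta$ and $k$ of \eqref{eq:k}.

Start with $J=I=\emptyset$. While $|J|<k$:
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item Compute $U$ from \eqref{eq:cross}.
\item For each $q\in J$ and each $\lambda\in\{2^\ell\eta/(3k):\ell=0,1,\dots\}$, take as \emph{test rows} the first and the last row $p$ with $|U_{pq}|\ge\lambda$, if such rows exist.
\item Evaluate the residual $S$ on all test rows and at all positions $(j,c(j))$.
\item If some evaluated entry has $|S_{ji}|>\eta/3$, add $j$ to $J$ and $i$ to $I$. Otherwise stop and return \textsc{success}, with the factors $U$ and $A[J,:]$.
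\end{enumerate}
If $|J|$ reaches $k$, return \textsc{failure}.
\end{algorithm}

\begin{proposition}\label{prop:cross}
On an $n_1\times n_2$ input, Algorithm~\ref{alg:cross} uses $O((n_1+n_2)k^5)$ operations. If it succeeds, then $|J|<k$, $\|U\|_{\max}\le\Lambda$ and $\|A-UA[J,:]\|_{\max}\le\eta$. If it fails, then $A$ has a minor of order $k$ that exceeds $(\eta/3)^k$.
\end{proposition}

\section{Solving the compressed problem by linear programming}\label{sec:lp}
We approximate $\log u$ by $2^p(u^{1/2^p}-1)$, and we express the root through $p$ squarings. Each squaring is modeled by a small linear system, following the folding idea of \cite{BN}. Let $\mathsf Q_m(x,y)$ be the following system in auxiliary variables $x_1,\dots,x_m\in[-1,1]$, where $x_0:=x$:
\begin{equation}\label{eq:fold}
|x_{\ell-1}|\le x_\ell+2^{-\ell}\ \ (\ell\in[m]),\qquad |x_m|\le2^{-m},\qquad
\sum_{\ell=1}^m\big(2^{1-\ell}x_\ell+4^{-\ell}\big)\le y .
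\end{equation}
For $|x|\le1$ it represents the inequality $x^2\le y$ up to an error $4^{-m}$ (Lemma~\ref{lem:fold}).

Take $\theta,\sigma,\eta$ from Algorithm~\ref{alg:main}. Let $p$ and $m$ be the least integers with
\begin{equation}\label{eq:pm}
2^p\ge\theta^{-1}\log^2(1/\sigma),\qquad 2^p4^{-m}\le\eta/2 .
\end{equation}
Both are $O(L)$. The linear program is
\begin{equation}\label{eq:LP}
\begin{aligned}
\max\quad&\frac1N\sum_{j=1}^Ny_{j,p}\\
\text{s.t.}\quad&1_M^\T w=1,\qquad Gw\ge0,\qquad y_{j,0}\le(\wA w)_j+\eta\quad(j\in[N]),\\
&\mathsf Q_m(y_{j,\ell},\,y_{j,\ell-1})\quad(j\in[N],\ \ell\in[p]),
\end{aligned}
\end{equation}
with the variable bounds $w_i\in[0,1]$, $y_{j,0}\in[\sigma,1]$ and $y_{j,\ell}\in[0,1]$ for $\ell\ge1$. The constraints involving $\wA w$ are dense. Because $\wA$ is hierarchical, they can be rewritten so that only a few numbers pass along each edge of $\mathcal T$.

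\begin{proposition}\label{prop:LP}
Suppose Assumption~\ref{ass:C} holds, $\wA$ is the output of Theorem~\ref{thm:structure}, and \eqref{eq:LP} is feasible. With an expected $(N+M)\poly(b,L)$ operations, one can find $(w,y)$ within the variable bounds such that
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $|1_M^\T w-1|\le\eta$, all coordinates of $Gw$ are at least $-\eta$, and $y_{j,0}\le(\wA w)_j+2\eta$ for all $j$;
\item $y_{j,p}^{\,2^p}\le y_{j,0}+\eta$ for all $j$;
\item $\frac1N\sum_jy_{j,p}$ is at least the optimal value of \eqref{eq:LP} minus $2^{-p}\theta$.
\end{enumerate}
\end{proposition}

\section{Guarantees for the Kiefer--Wolfowitz MLE}\label{sec:kw}
Let $\varphi$ be the standard Gaussian density. The Kiefer--Wolfowitz estimator maximizes
\[
\mathcal L(\mathcal Q):=\frac1N\sum_{j=1}^N\log\int\varphi(X_j-z)\,d\mathcal Q(z)
\]
over all probability measures $\mathcal Q$ on $\R$. Since our running time is additive in $N$ and $M$, a grid of up to $N$ atoms costs only logarithmic factors more than a coarse one.

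\begin{corollary}\label{cor:kw}
Let $D=\max_jX_j-\min_jX_j$ and $\eps\in(0,1)$. A discrete $\mathcal Q$ with $\mathcal L(\mathcal Q)\ge\sup\mathcal L-\eps$ can be found with an expected $(N+D/\sqrt\eps)\polylog((N+D)/\eps)$ operations.
\end{corollary}

For example, if $D\le\sqrt N$, then the \emph{total} log-likelihood $N\mathcal L$ can be maximized to within any fixed constant with an expected $N\polylog(N)$ operations. The proof bounds the discretization error by a multiple of the squared mesh. A bound of that order appears in \cite{SGS}, while the bound in \cite{WIM} is linear in the mesh.

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{ADLS} J.~Acharya, I.~Diakonikolas, J.~Li and L.~Schmidt. Sample-optimal density estimation in nearly-linear time. \emph{SODA}, 2017.
\bibitem{SMAWK} A.~Aggarwal, M.~Klawe, S.~Moran, P.~Shor and R.~Wilber. Geometric applications of a matrix-searching algorithm. \emph{Algorithmica} 2, 1987.
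\bibitem{Bebendorf} M.~Bebendorf. Approximation of boundary element matrices. \emph{Numer. Math.} 86, 2000.
\bibitem{BT} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38, 2017.
\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.} 26, 2001.
\bibitem{CP} J.~M. Carnicer and J.~M. Pe\~na. Shape preserving representations and optimality of the Bernstein basis. \emph{Adv. Comput. Math.} 1, 1993.
\bibitem{CDGLP} S.~Chandrasekaran, P.~Dewilde, M.~Gu, W.~Lyons and T.~Pals. A fast solver for HSS representations via sparse matrices. \emph{SIAM J. Matrix Anal. Appl.} 29, 2006.
\bibitem{CL} C.-N. Chu and Y.-H. Li. Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework. arXiv:2610.16335, 2026.
\bibitem{ComptonLi} S.~Compton and J.~Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.
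\bibitem{DLY} S.~Dong, Y.~T. Lee and G.~Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. \emph{STOC}, 2021. Full version: arXiv:2011.05365.
\bibitem{FZ} S.~Fomin and A.~Zelevinsky. Total positivity: tests and parametrizations. \emph{Math. Intelligencer} 22, 2000.
\bibitem{GT} S.~Goreinov and E.~Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.} 280, 2001.
\bibitem{GS} L.~Greengard and J.~Strain. The fast Gauss transform. \emph{SIAM J. Sci. Stat. Comput.} 12, 1991.
\bibitem{GM} P.~Gupta and S.~Mukherjee. Certified algorithms for Gaussian location mixture NPMLEs via discretized gradient flows. arXiv:2611.19882, 2026.
\bibitem{Hackbusch} W.~Hackbusch. A sparse matrix arithmetic based on $\mathcal H$-matrices, Part I. \emph{Computing} 62, 1999.
\bibitem{Karlin} S.~Karlin. \emph{Total Positivity}. Stanford University Press, 1968.
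\bibitem{KW} J.~Kiefer and J.~Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 1956.
\bibitem{Kim} Y.~Kim, P.~Carbonetto, M.~Stephens and M.~Anitescu. A fast algorithm for maximum likelihood estimation of mixture proportions using sequential quadratic programming. \emph{J. Comput. Graph. Statist.} 29, 2020.
\bibitem{KM} R.~Koenker and I.~Mizera. Convex optimization, shape constraints, compound decisions, and empirical Bayes rules. \emph{J. Amer. Statist. Assoc.} 109, 2014.
\bibitem{LSZ} Y.~T. Lee, Z.~Song and Q.~Zhang. Solving empirical risk minimization in the current matrix multiplication time. \emph{COLT}, 2019.
\bibitem{Lindstrom} B.~Lindstr\"om. On the vector representations of induced matroids. \emph{Bull. London Math. Soc.} 5, 1973.
\bibitem{LPTWY} Y.~P. Liu, R.~Peng, C.~Tang, A.~Weng and J.~Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003, 2025.
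\bibitem{MP} C.~Micchelli and A.~Pinkus. Some problems in the approximation of functions of two variables and $n$-widths of integral operators. \emph{J. Approx. Theory} 24, 1978.
\bibitem{Pinkus} A.~Pinkus. \emph{Totally Positive Matrices}. Cambridge University Press, 2010.
\bibitem{PS} Y.~Polyanskiy and M.~Sellke. Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193, 2025.
\bibitem{RS} B.~Rhoades and M.~Skandera. Temperley--Lieb immanants. \emph{Ann. Comb.} 9, 2005.
\bibitem{Rokhlin} V.~Rokhlin. A fast algorithm for the discrete Laplace transformation. \emph{J. Complexity} 4, 1988.
\bibitem{Sinkhorn} R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.} 35, 1964.
\bibitem{Skandera} M.~Skandera. Inequalities in products of minors of totally nonnegative matrices. \emph{J. Algebraic Combin.} 20, 2004.
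\bibitem{SGS} J.~Soloff, A.~Guntuboyina and B.~Sen. Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. \emph{J. R. Stat. Soc. B} 87, 2025.
\bibitem{Stembridge} J.~Stembridge. Immanants of totally positive matrices are nonnegative. \emph{Bull. London Math. Soc.} 23, 1991.
\bibitem{WIM} H.~Wang, S.~Ibrahim and R.~Mazumder. Nonparametric finite mixture models with possible shape constraints: a cubic Newton approach. arXiv:2107.08535, 2021.
\bibitem{Zhang} Y.~Zhang. Fast computation and theoretical guarantees for the NPMLE in exponential family mixtures. arXiv:2604.19725, 2026.
\bibitem{ZCST} Y.~Zhang, Y.~Cui, B.~Sen and K.-C. Toh. On efficient and scalable computation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2208.07514, 2022.
\end{thebibliography}}

\appendix
\section{Postponed Proofs}

\subsection{Proofs from Section~\ref{sec:compress}}

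\subsubsection{Proof of Theorem~\ref{thm:per}}
Both sides are continuous in $A$. By (F1) and (F2), we may assume that $A=F_1\cdots F_T$ with factors as in (F2).

\smallskip\noindent\emph{Paths.}
Form a directed graph with vertices $(t,x)$, where $t\in\{0,\dots,T\}$ is a time and $x\in[2k]$ is a position. Join $(t-1,x)$ to $(t,x')$ by an edge of weight $(F_t)_{xx'}$ whenever this number is positive. The vertices at times $0$ and $T$ are the sources and the sinks. The weight of a collection of paths is the product of its edge weights, counted with multiplicity. Each factor allows at most one move that changes position, and that move is to an adjacent position. Hence two paths cannot change their order without sharing a vertex.

A \emph{family} consists of one path from each source, with the paths ending at distinct sinks. They may intersect. Expanding the permanent shows that $\per A$ is the total weight of all families.

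Color the paths from sources $1,\dots,k$ red, and the others blue. A family is \emph{proper} if paths of the same color are vertex-disjoint and the red paths end at the sinks $k+1,\dots,2k$. By Lindstr\"om's lemma \cite{Lindstrom}, a minor of $A$ is the total weight of the vertex-disjoint path systems that join the corresponding sources and sinks. Therefore $\det A_{12}\det A_{21}$ is the total weight of the proper families.

The weight of a family depends only on its multiset $H$ of edges. Fix an $H$ that comes from at least one proper family. It suffices to show that at most a fraction $2^{-k^2}$ of the families with multiset $H$ are proper.

\smallskip\noindent\emph{Counting all families.}
In $H$ every vertex is used at most twice, and every source and sink exactly once. A \emph{meeting} is a maximal chain of doubly used vertices joined by doubly used edges; it may be a single vertex. Each meeting is entered by two distinct singly used edges, and is left by two distinct singly used edges. The two exits lead to different positions, so we can call one \emph{high} and the other \emph{low}. The singly used edges form \emph{strands}, each running from a source or a meeting to the next meeting or a sink.

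Let $s$ be the number of meetings. To give a family with multiset $H$ is to match the two entrances with the two exits at every meeting. So there are exactly $2^s$ such families.

\smallskip\noindent\emph{Counting proper families.}
In a proper family, one red and one blue path pass through each meeting. Record a vector $z\in\mathbb F_2^s$, whose coordinate at a meeting is $1$ if red takes the high exit. The color of a strand is determined by the place where it starts. Coded as an element of $\mathbb F_2$, it is a constant, a coordinate of $z$, or one plus a coordinate of $z$. The colors of the strands determine the proper family.

Conversely, any $z\in\mathbb F_2^s$ colors the strands in this way. It comes from a proper family exactly when the two strands entering each meeting have different colors, and the strand at each sink has the required color. These conditions are affine equations over $\mathbb F_2$. The proper families therefore correspond bijectively to a nonempty affine subspace $Z\subseteq\mathbb F_2^s$. Let $d$ be its dimension.

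Every $z\in Z$ has at least $k^2$ ones. Indeed, each red path starts at a lower position than each blue path and ends at a higher one. The two paths must meet, and red takes the high exit at their last meeting. Since only two paths pass through a meeting, the $k^2$ red--blue pairs give $k^2$ different meetings.

On the other hand, an affine subspace of dimension $d$ projects onto $\mathbb F_2^d$ on some set of $d$ coordinates. So $Z$ contains a vector with at least $d$ zeros. Hence $k^2\le s-d$, and the number of proper families is $2^d\le2^{-k^2}2^s$. \qed

\subsubsection{Proof of Lemma~\ref{lem:between}}
The claim is trivial if $U_{pq}=0$ or $i\in I$, so assume neither holds. Let $J'=(J\setminus\{q\})\cup\{p\}$. By Cramer's rule, $\det A[J',I]=\pm U_{pq}\det A[J,I]$. This minor is nonzero, and hence positive. Let $S'$ be the residual of $(J',I)$. We have
\[
S'[j,:]=S[j,:]-\frac{U_{jq}}{U_{pq}}\,S[p,:] .
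\]
To see this, note that the right side vanishes on $I$. It also differs from $A[j,:]$ by a combination of the rows in $J'$, because the multiples of row $q$ cancel. These two properties characterize $S'[j,:]$.

Now apply \eqref{eq:schur} to $(J,I)$ and to $(J',I)$. The number $\beta$ is the same in both cases. The number $\alpha$ changes by exactly one, because $p$ and $q$ lie on opposite sides of $j$. Both bordered minors are nonnegative, so $S_{ji}S'_{ji}\le0$. That is,
\[
S_{ji}^2\le\frac{U_{jq}}{U_{pq}}\,S_{ji}S_{pi},
\]
and the claim follows. \qed

\subsubsection{Proof of Proposition~\ref{prop:cross}}
Put $\eta_0=\eta/3$. By \eqref{eq:schur} and total nonnegativity, each enlargement of $(J,I)$ multiplies $\det A[J,I]$ by $|S_{ji}|>\eta_0$. Hence $U$ is always defined, and on failure $\det A[J,I]>\eta_0^k$. By Cramer's rule, each $|U_{jq}|$ is a minor of order $|J|$, or zero, divided by $\det A[J,I]$. So $|U_{jq}|\le k!\,\eta_0^{-k}=\Lambda$.

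Since $\log\Lambda=O(k^2)$, only $O(k^2)$ values of $\lambda$ matter, and there are $O(k^3)$ test rows. An entry of $S$ costs $O(k)$ operations. One iteration thus costs $O((n_1+n_2)k^4)$, and there are at most $k$ iterations.

Suppose the algorithm succeeds. The residual vanishes on $J$, so consider a row $j\notin J$.

\emph{Case 1: $|U_{jq}|<\eta_0/k$ for all $q\in J$.} Every entry in row $j$ of $UA[J,:]$ then has absolute value at most $\eta_0$. Since $|S_{j,c(j)}|\le\eta_0$, we get $0\le A_{ji}\le A_{j,c(j)}\le2\eta_0$ for all $i$. Hence $|S_{ji}|\le3\eta_0$.

\emph{Case 2: otherwise.} There are $q\in J$ and a level $\lambda$ with $\lambda\le|U_{jq}|<2\lambda$. Suppose $j<q$, and let $p$ be the first row with $|U_{pq}|\ge\lambda$. Then $p\le j$ and $p$ is a test row. Also $p\notin J$, because $U[J,:]$ is the identity and $p\ne q$. If $p=j$, then $|S_{ji}|\le\eta_0$ for all $i$. If $p<j$, then Lemma~\ref{lem:between} gives $|S_{ji}|\le2|S_{pi}|\le2\eta_0$. For $j>q$, use the last such row instead of the first. \qed

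\subsubsection{Proof of Theorem~\ref{thm:structure}}
We build the row assignment from the root down. Consider an internal node with rows $R$, whose left and right children have columns $K^-$ and $K^+$. For $0\le s\le|R|$, let $R^{\le s}$ be the first $s$ rows of $R$, and let $R^{>s}$ be the rest. Define
\[
P(s):=A[R^{\le s},K^+],\qquad Q(s):=A[R^{>s},K^-].
\]
We run Algorithm~\ref{alg:cross} on blocks of this form, obtaining their row maxima from Lemma~\ref{lem:rowmax}. An empty block counts as a success.

If the algorithm succeeds on $P(|R|)$, give all rows to the left child. Otherwise it succeeds on $P(0)$ and fails on $P(|R|)$. Bisect, always keeping a success at the lower end and a failure at the upper end. After $O(\log(2N))$ runs we have an $s$ with success on $P(s-1)$ and failure on $P(s)$. Give $R^{\le s}$ to the left child and $R^{>s}$ to the right child.

Appending the last row of $P(s)$ exactly to the approximation of $P(s-1)$ gives factors for $P(s)$ with the stated properties. We claim that the algorithm succeeds on $Q(s)$. If not, Proposition~\ref{prop:cross} gives minors of order $k$ in both $P(s)$ and $Q(s)$ that exceed $(\eta/3)^k$. These are the determinants of the two off-diagonal blocks of a $2k\times2k$ submatrix of $A$. By Theorem~\ref{thm:per},
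\[
2^{k^2}(\eta/3)^{2k}<(2k)!\le(2k)^{2k},\qquad\text{so}\qquad 2^{k/2}<2k\cdot(3/\eta).
\]
But \eqref{eq:k} gives $2^{k/4}\ge2k$ and $2^{k/4}\ge3/\eta$, a contradiction.

We keep the leaf blocks exactly. As the blocks partition the matrix, $\|\wA-A\|_{\max}\le\eta$. Node $t$ costs $O((|R_t|+|K_t|)(k^5+\log(2N))\log(2N))$ operations. At each depth the intervals $R_t$ are disjoint, and so are the intervals $K_t$. Summing over the depths gives the operation count. \qed

\subsection{Proof of Proposition~\ref{prop:LP}}
We put \eqref{eq:LP} in the form required by Lemma~\ref{lem:tree}. Enlarge $\mathcal T$ by hanging from each leaf $t$ a path with one node for each observation $j\in R_t$. The new tree has $n\le2M+N$ nodes and maximum degree at most $3$. Store $w_i$ at the leaf with $K_t=\{i\}$. At the node of observation $j$, store $y_{j,0},\dots,y_{j,p}$ and their $p$ systems $\mathsf Q_m$.

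Let $v^\T w$ be a linear form supported in $K_t$, with $|v_i|\le1$. To \emph{compute it at $t$} means to store the partial sum $\sum_{i\in K_r}v_iw_i$ at each node $r$ of $\mathcal T$ that lies at or below $t$ and meets the window of $v$. One equation at $r$ defines this variable, from the children of $r$ or, at a leaf, from $w_i$. To \emph{copy} a variable to a neighboring node means to add a variable there and set the two equal. We do the following.
\begin{enumerate}[itemsep=2pt]
\item Compute $1_M^\T w$ at the root, and require it to equal $1$.
\item Compute each coordinate of $Gw$ at the lowest node whose interval contains the window of that row, and require it to be nonnegative.
\item For each non-root node $t$ of $\mathcal T$, compute the coordinates of $V_tw_{K_t}$ at $t$. Copy them to the parent of $t$, then to the sibling $t'$, and then to all nodes below $t'$, including the observation nodes.
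\item Copy $w_i$ along the path that hangs from its leaf.
\end{enumerate}
By the block partition, $(\wA w)_j$ is now a combination of at most $1+k\lceil\log_2M\rceil$ variables stored at node $j$, with coefficients bounded by $\Lambda$. We impose $y_{j,0}\le(\wA w)_j+\eta$ there. For $w\in\Delta_M$ all new variables lie in $[-1,1]$, and we impose these bounds as well. The resulting program is equivalent to \eqref{eq:LP}. Each equation is written as two inequalities.

Step 3 puts $O(k\log(2M))$ variables at any node, namely at most $2k$ for the node itself and for each of its ancestors in $\mathcal T$, and at most $2k$ for its children. Suppose a row of $G$ puts a variable at node $r$ in step 2. If its window is not contained in $K_r$, then the window contains an endpoint of $K_r$. If it is contained in $K_r$, then $r$ is the lowest such node. In that case the window contains the last index of the left child of $r$, or $r$ is a leaf. So step 2 puts at most $3b$ variables at $r$. Lemma~\ref{lem:tree} therefore applies with
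\[
\tau=O(k\log(2M)+b+pm)=O(b+L^2).
\]

Use that lemma, with the objective negated, and with the largest tolerance $\delta$ satisfying
\[
\big(2+k\lceil\log_2M\rceil\big)\Lambda n\,\delta\le\eta,\qquad 2^p(4m+3)\,\delta\le\eta/2 .
\]
Then $\log(n\Lambda/\delta)=O(L^2)$, which gives the operation count. Also $2^p\delta\le\theta$, which gives (c).

Each stored partial sum or copy differs from its intended value by at most $n\delta$, since the errors of at most $n$ defining equations add up. With the first condition on $\delta$, this gives (a).

For (b), put $\xi=4^{-m}+(4m+3)\delta$, so that $2^p\xi\le\eta$ by \eqref{eq:pm}. Lemma~\ref{lem:fold} gives $y_{j,\ell}^2\le y_{j,\ell-1}+\xi$. If $u,v\in[0,1]$ and $u\le v+e$ with $e\ge0$, then $u^2\le v^2+2e$. Induction on $r$ now yields
\[
y_{j,p}^{\,2^r}\le y_{j,p-r}+(2^r-1)\xi\qquad(0\le r\le p).
\]
Taking $r=p$ proves (b). \qed

\subsection{Proofs on Computational Guarantees}

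\subsubsection{Proof of Theorem~\ref{thm:main}}
The matrix $A$ of step 2 is TN, and each of its rows has maximum $1$. The rescaling changes $f$ by a constant, so we may assume $f(w)=-\frac1N\sum_j\log(Aw)_j$. We will use that $\log(1-\theta)\ge-2\theta$.

\smallskip\noindent\emph{The linear program has a good feasible point.}
Let $w^*$ be optimal for \eqref{problem}, and put $w^\circ=(1-\theta)w^*+\theta w^0\in\cC$. Then $f(w^\circ)\le f^*+2\theta$ and $\sigma\le(Aw^\circ)_j\le1$. Set $y_{j,\ell}=(Aw^\circ)_j^{1/2^\ell}$. By Lemma~\ref{lem:fold} and the bound $|(\wA w^\circ)_j-(Aw^\circ)_j|\le\eta$, this extends to a feasible point of \eqref{eq:LP}. So Proposition~\ref{prop:LP} applies. Together with Lemma~\ref{lem:rowmax} and Theorem~\ref{thm:structure}, it gives the operation count.

From now on, let $(w,y)$ be the point computed in step 4. Since $2^p(u^{1/2^p}-1)\ge\log u$ for $u>0$, part (c) of the proposition gives
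\begin{equation}\label{eq:low}
\frac1N\sum_j2^p(y_{j,p}-1)\ \ge\ -f(w^\circ)-\theta\ \ge\ -f^*-3\theta .
\end{equation}

\smallskip\noindent\emph{The output is feasible.}
Clearly $\hat w\in\Delta_M$. By (a), every coordinate of $G\hat w$ is at least $-2\eta+\theta\mu\ge0$.

\smallskip\noindent\emph{The output is $\eps$-optimal.}
Put $u_j=y_{j,0}+\eta\in[\sigma,2]$. By (a),
\[
u_j\le(\wA w)_j+3\eta\le(Aw)_j+5\eta=(Aw)_j+\theta\sigma\le(Aw)_j+\theta u_j .
\]
Moreover $1/(1_M^\T w)\ge1-\theta$. Hence $(A\hat w)_j\ge(1-\theta)^3u_j$. Now use (b), the inequality $e^x\le1+x+x^2$ for $x\le1$, the bound $|\log u_j|\le\log(1/\sigma)$ and \eqref{eq:pm}:
\[
2^p(y_{j,p}-1)\le2^p\big(u_j^{1/2^p}-1\big)\le\log u_j+2^{-p}\log^2u_j\le\log(A\hat w)_j+7\theta .
\]
Averaging over $j$ and comparing with \eqref{eq:low} gives $f(\hat w)\le f^*+10\theta=f^*+\eps$. \qed

\subsubsection{Proof of Corollary~\ref{cor:shapes}}
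Each listed set is described by constraints of the form $\pm(w_{i+1}-w_i)\ge0$ and $\pm\frac12(w_{i-1}-2w_i+w_{i+1})\ge0$, with $b=5$.

For increasing, convex, or convex and increasing weights, take $v_i=i^2$. Reverse this vector for the decreasing versions. For unimodal weights with mode $i_0$, take $v_i=M^2-(i-i_0)^2$. The latter vector also serves for concave weights and for $\Delta_M$. With $i_0=M$ or $i_0=1$, it serves for concave monotone weights.

In every case $1\le v_i\le M^2$, and all coordinates of $Gv$ are at least $1$. So Assumption~\ref{ass:C} holds with $w^0=v/(1_M^\T v)$ and $\mu=M^{-3}$, and Theorem~\ref{thm:main} applies.

For an unknown mode, run Algorithm~\ref{alg:main} for each $i_0\in[M]$, and keep the run with the largest value of $\frac1N\sum_jy_{j,p}$. That run satisfies \eqref{eq:low} with $f^*$ equal to the minimum over all modes. The rest of the preceding proof is unchanged. \qed

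\subsubsection{Proof of Proposition~\ref{prop:lower}}
Let $x_i=i/n$ and $Q_{ij}=(1+x_ix_j)^{s-1}=\sum_{\ell=0}^{s-1}\binom{s-1}{\ell}x_i^\ell x_j^\ell$. The matrix $Q$ has rank at most $s$ and entries in $[1,2^s]$. Expand a minor of order $t\le s$ by the Cauchy--Binet formula. All terms are nonnegative. The term with exponents $0,\dots,t-1$ is at least a product of two Vandermonde determinants, so the minor is at least $n^{-s^2}$.

Put $\gamma=n^{-s^2-1}$. Multiplying one entry of $Q$ by $1+\gamma$ changes such a minor by at most $\gamma\,s!\,2^{s^2}$. For large $n$, the minor stays positive.

By Sinkhorn's theorem \cite{Sinkhorn}, there are positive diagonal matrices $D_1,D_2$ for which $B=D_1QD_2$ is doubly stochastic. The row and column sums show that the diagonal entries of $D_1$ are within a factor $2^s$ of each other, and likewise for $D_2$. Hence $8^{-s}/n\le B_{ij}\le1$. Let $B^{(i,j)}$ be $B$ with entry $(i,j)$ increased by $\delta:=\gamma B_{ij}$. Both $B$ and $B^{(i,j)}$ satisfy the hypothesis. Also $n\delta\le1$, and $\eps\le\delta/(8s)$ for large $n$.

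The polytope $W=\{w\ge0:B^\T w=1_n/n\}$ lies in $\Delta_n$ and contains the uniform vector. Its vertices have at most $s$ nonzero coordinates. Call $i$ \emph{good} if $w_i\ge1/(2s)$ for some $w\in W$. Every vertex puts mass at most $1/2$ on the indices that are not good, and so the uniform vector does too. Thus at least $n/2$ indices are good.

Consider the instance $B^{(i,j)}$ with $i$ good. A point of $W$ with $w_i\ge1/(2s)$ shows that
\[
-f^*\ge-\log n+\frac1n\log\Big(1+\frac{n\delta}{2s}\Big)\ge-\log n+\frac{\delta}{4s}.
\]
For any $w\in\Delta_n$, the $n$ likelihoods sum to $1+\delta w_i$. Jensen's inequality gives $-f(w)\le-\log n+\delta w_i$. So every $\eps$-optimal $w$ has $w_i\ge1/(8s)$.

Suppose an algorithm evaluates at most $n^2/10$ entries. Fix its random choices and run it on $B$. Now draw a good $i$ and an arbitrary $j$, both uniformly. The entry $(i,j)$ was evaluated with probability at most $1/5$. If it was not, the algorithm gives the same output on $B^{(i,j)}$. A point of $\Delta_n$ has at most $8s$ coordinates of size at least $1/(8s)$. The probability of success on $B^{(i,j)}$ is therefore at most $1/5+16s/n<1/2$. Averaging over the random choices contradicts the hypothesis. \qed

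\subsection{Proof of Corollary~\ref{cor:kw}}
The case $D=0$ is trivial. Moving mass to the nearest point of $[\min_jX_j,\max_jX_j]$ decreases no likelihood, so we may restrict $\mathcal Q$ to this interval. Cover it by an equispaced grid, including both endpoints, with mesh $h\le2\sqrt\eps$ and $M\le D/(2\sqrt\eps)+2$ points.

Round a location $z$ at random to a neighboring grid point $Z$, so that $\mathbb EZ=z$. Then $\operatorname{Var}Z\le h^2/4$. By Jensen's inequality, for every $x$,
\[
\mathbb E\,\varphi(x-Z)\ge\exp\big(\mathbb E\log\varphi(x-Z)\big)=\varphi(x-z)\,e^{-\operatorname{Var}(Z)/2}\ge\varphi(x-z)\,e^{-\eps/2}.
\]
So restricting to the grid lowers $\sup\mathcal L$ by at most $\eps/2$. The grid problem satisfies Assumption~\ref{ass:data}. Solve it to accuracy $\eps/2$ by Corollary~\ref{cor:shapes}. \qed

\section{Auxiliary results}
The first lemma is the standard divide-and-conquer search for row maxima (compare \cite{SMAWK}), adapted to allow zero entries.

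\begin{lemma}\label{lem:rowmax}
Let $A\in\R^{N\times M}$ be TN with no zero row. The positions of its row maxima can be found with $O((N+M)\log(2N))$ operations. After that, for any nonempty intervals $R$ and $K$, the positions of the row maxima of $A[R,K]$ can be found with $O((|R|+|K|)\log(2N))$ operations.
\end{lemma}
\begin{proof}
Scan the middle row $j$ of the current block. Suppose its maximum, at column $c$, is positive. For $j'<j$ and any column $i>c$ of the block, we have $A_{j'i}A_{jc}\le A_{j'c}A_{ji}$, and hence $A_{j'i}\le A_{j'c}$. So for the earlier rows we recurse on the columns up to $c$. Symmetrically, for the later rows we recurse on the columns from $c$ on. When we start from the whole matrix, only this case occurs. We thereby learn a positive entry of each row.

In a later search, row $j$ may vanish on the current column interval. Its known positive entry $A_{jc}$ then lies outside that interval. Suppose it lies to the right. For $j'>j$ and $i$ in the interval, $A_{j'i}A_{jc}\le A_{ji}A_{j'c}=0$. So all later rows vanish on the interval, and we recurse only on the earlier rows. If it lies to the left, we recurse only on the later rows.

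At each depth of the recursion, the scanned intervals have total length at most $|R|+|K|$.
\end{proof}

\begin{lemma}\label{lem:fold}
Let $m\ge1$ and $|x|\le1$. If $x^2\le y$, then $\mathsf Q_m(x,y)$ has a solution. Conversely, if some $x_1,\dots,x_m\in[-1,1]$ violate each inequality of \eqref{eq:fold} by at most $\delta\le1$, then $x^2\le y+4^{-m}+(4m+3)\delta$.
\end{lemma}
\begin{proof}
For the first claim, take $x_\ell=|x_{\ell-1}|-2^{-\ell}$. By induction, $|x_\ell|\le2^{-\ell}$. Also $x_{\ell-1}^2-x_\ell^2=2^{1-\ell}x_\ell+4^{-\ell}$, so the sum in \eqref{eq:fold} equals $x^2-x_m^2\le y$.

For the second claim, squaring the relaxed inequalities gives $x_{\ell-1}^2-x_\ell^2\le2^{1-\ell}x_\ell+4^{-\ell}+4\delta$ and $x_m^2\le4^{-m}+2\delta$. Add these up and use the last inequality of \eqref{eq:fold}.
\end{proof}

\begin{theorem}[Dong, Lee and Ye; Theorem 1.1 of the full version of \cite{DLY}]\label{thm:DLY}
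Consider $\min\{c^\T x:Ex=h,\ l\le x\le u\}$ with $n$ variables, where $E$ has full row rank. Join two rows of $E$ if some variable occurs in both, and suppose a tree decomposition of this graph of width $\tau$ is given. Suppose some feasible $x$ satisfies $l+r1_n\le x\le u-r1_n$ with $r>0$, and let $R=\|u-l\|_2$. For $0<\zeta\le1/2$, a feasible point with value at most $\zeta\|c\|_2R$ above the minimum can be found in expected time $n\tau^2\log(R/(\zeta r))$, up to polylogarithmic factors.
\end{theorem}

\begin{lemma}\label{lem:tree}
Consider a feasible linear program $\min c^\T x$ with $\|c\|_1\le1$, laid out on a tree with $n$ nodes and maximum degree at most $3$. Suppose that:
\begin{itemize}[itemsep=1pt]
\item each node holds at most $\tau$ variables and at most $\tau$ inequalities;
\item each inequality involves only variables at its node and the neighbors of that node, and has coefficients and right-hand side of absolute value at most $\Lambda$, where $\Lambda\ge1$;
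\item each variable is confined to a closed subinterval of $[-1,1]$ of length at least $1/2$.
\end{itemize}
Let $\delta\in(0,1)$. With an expected $n\poly(\tau,\log(2n\Lambda/\delta))$ operations, one can find an $x$ within the variable bounds that violates each inequality by at most $\delta$ and has value at most $\delta$ above the minimum.
\end{lemma}
\begin{proof}
For an inequality $g^\T x\le h$, we have $|g^\T x-h|\le W:=(4\tau+1)\Lambda$ throughout the box of variable bounds. Replace it by $g^\T x+s-e=h$, with new variables $s,e\in[0,2W]$. Minimize $c^\T x+(3/\delta)\sum e$, where the sum runs over all inequalities.

Each equation has its own variable $s$, so the rows are independent. Take $x$ at the center of its box, $s=W+(h-g^\T x)/2$ and $e=W-(h-g^\T x)/2$. This point shows that $r=1/4$ is admissible.

Let the bag of a node consist of the equations at that node and at its neighbors. Each equation then lies in a connected set of bags. Two equations that share a variable both lie in the bag of the node holding it. So this is a tree decomposition of width at most $4\tau$.

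Use Theorem~\ref{thm:DLY} to solve the new program to additive accuracy $\delta$. Its minimum is at most the original minimum $v^*$, so
\[
c^\T x+(3/\delta)\sum e\le v^*+\delta .
\]
Thus $c^\T x\le v^*+\delta$. Since $c^\T x\ge-1$ and $v^*\le1$, we also get $\sum e\le\delta$.
\end{proof}

\end{document}
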